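# Short Proofs for the Extreme Point Operations of the Subtour Polytope and the Metric 4/3 Bound on Twelve Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boyd and Elliott-Magwood described operations that pass between extreme points of subtour elimination polytopes of different sizes. They used these in a large computation which verified that the integrality gap for the metric Symmetric Travelling Salesman Problem is at most 4/3 on 11 and 12 vertices.

In this paper we give simpler proofs of both results. Their four theorems on edge splitting and odd cycles follow, in full generality, from one short argument which uses no uncrossing and no counting of tight constraints. We then deduce the 4/3 bound for at most 12 vertices by hand from the gap 20/17 for 10 vertices, which was computed earlier by Benoit and Boyd. The deduction enumerates no graphs, cobases or extreme points. It does not recover the exact gaps 19/16 and 6/5 that the enumeration provides.

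## § 1. Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge3$ vertices, with non-negative edge costs $c$. The *Symmetric Travelling Salesman Problem* (STSP) asks for the least cost $\mathrm{OPT}(c)$ of a Hamiltonian cycle, or *tour*. The costs are *metric* if they obey the triangle inequality. The standard lower bound on $\mathrm{OPT}(c)$ is the value $\mathrm{LP}(c)$ of the *Subtour Elimination Problem* (SEP), defined below. The 4/3 conjecture asserts that $\mathrm{OPT}(c)\le\frac43\mathrm{LP}(c)$ for all metric costs.

For small $n$ the worst ratio, called the *integrality gap*, has been found by listing the extreme points of the SEP and solving a linear program for each. Benoit and Boyd [1] did this for $n\le10$. Boyd and Elliott-Magwood [3] built on those lists to reach $n=11$ and $n=12$. The case $n=12$ involved over 700,000 candidate support graphs and occupied eight processors for 16 to 24 days each. Cook, Hougardy and Petrich [5] have since carried the enumeration to $n=16$, as reported in [2]. By another computer-assisted method, Villa et al. [11] proved the 4/3 bound when an optimal solution has at most $n+8$ non-zero entries. This covers every extreme point for $n=11$, but not for $n=12$.

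The paper [3] has two principal results, and we give a simpler proof of each.

The first is the theory of shrinking and expanding extreme points [3, Theorems 2.8, 2.9, 2.12 and 2.13]. The proof sketched there, for shrinking a triangle, locates the tight cuts, perturbs along a 4-cycle and counts equations. In Section 2 we obtain all four theorems together from two facts: feasibility can be checked after shrinking, and an odd cycle can absorb any error in the degrees. We also prove the other two new theorems of [3], on block-toughness and on the rank of the vertex equalities. The complete original proofs are in technical reports cited in [3], which we have not seen, so our comparison is with the published sketches.

The second is the 4/3 bound for metric costs and $n=11,12$. In Section 3 we give two ways to extend a tour on ten vertices to one on twelve. In Section 4 we show that one of them is always cheap enough. The only computed fact we use is the ten-vertex gap from [1].

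The computation in [3] also gives the exact gaps, 19/16 for $n=11$ and 6/5 for $n=12$. **We do not prove these sharper values.** Nor do we treat the auxiliary statements [3, Corollary 2.4 and Section 3], whose role is to speed up the enumeration.

It remains to fix notation. For $U\subseteq V$, let $\gamma(U)$ and $\delta(U)$ be the sets of edges with two ends and with exactly one end in $U$. Let $E(X:Y)$ be the set of edges between disjoint sets $X$ and $Y$, and write $x(F)=\sum_{e\in F}x_e$. The SEP minimizes $cx$ over the polytope $S^n$ given by

$$
\begin{array}{lll}
(1.1)\qquad & x(\delta(v))=2 & \text{for all } v\in V,\\
(1.2) & x(\delta(U))\ge2 & \text{for all } \emptyset\ne U\subsetneq V,\\
(1.3) & x_e\ge0 & \text{for all } e\in E.
\end{array}
$$

Given the *vertex equalities* (1.1), the constraint (1.2) for $U$ is equivalent to

$$x(\gamma(U))\le|U|-1. \tag{1.4}$$

Every $x\in S^n$ has $x_e\le1$ and $x(E)=n$. The *support graph* $G_x=(V,E_x)$ consists of the edges with $x_e>0$, and a *1-edge* is an edge with $x_e=1$. A set $W$ with $2\le|W|\le n-2$ is *tight* if $x(\delta(W))=2$.

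For any $x\in\mathbf R^E$, let $x\downarrow W$ be obtained by identifying $W$ to one vertex $z$, discarding loops and adding the values of parallel edges. This map is linear. If $x\in S^n$ and $W$ is tight, then $x\downarrow W\in S^{n-|W|+1}$.

A *direction* at $x\in S^n$ is a vector $d$ with $x\pm\epsilon d\in S^n$ for all small $\epsilon>0$. Thus $x$ is extreme exactly when its only direction is $0$. A direction satisfies $d(\delta(v))=0$ for every $v$, $d(\delta(W))=0$ for every tight $W$, and $d_e=0$ whenever $x_e\in\{0,1\}$.

## § 2. Results on support graphs and extreme point operations

We first record two earlier facts about support graphs. They are needed only for the application in Section 4.

**Theorem 2.1** (Boyd and Pulleyblank [4]). *Every extreme point of $S^n$ has at least three 1-edges.* □

**Theorem 2.2** (Goemans [6]). *If $x$ is an extreme point of $S^n$ and $|U|\ge2$, then $G_x[U]$ has at most $2|U|-3$ edges.* □

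For a graph $H$, let $b_i(H)$ be the number of blocks containing exactly $i$ cut vertices. The next result is the block-toughness theorem. Our proof reads the dual solution of [3] as a direct count, which avoids both duality and the preliminary assumption on shared cut vertices made there.

**Theorem 2.3** ([3, Theorem 2.7]). *If $x\in S^n$ and $\emptyset\ne T\subsetneq V$, then $|T|\ge b_0(G_x-T)+\frac12b_1(G_x-T)$.*

*Proof.* A block of $G_x-T$ with no cut vertex is a component, so it sends value at least 2 to $T$. Let $Q$ be a block with exactly one cut vertex $q$, and put $Q'=Q\setminus\{q\}$. All neighbours of $Q'$ outside $Q$ lie in $T$, so

$$2x(E(Q':T))=x(\delta(Q'))+x(\delta(Q))-x(\delta(q))\ge2.$$

These components and sets $Q'$ are pairwise disjoint. Hence $2b_0+b_1\le x(\delta(T))\le2|T|$. □

We now turn to the operations. Feasibility is handled by the following standard kind of observation, familiar from shrinking in cutting-plane methods (compare [8]).

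**Lemma 2.4.** *Let $x\ge0$ satisfy the vertex equalities, and let $2\le|W|\le n-2$. If $x\downarrow W\in S^{n-|W|+1}$ and (1.4) holds for all non-empty proper subsets of $W$, then $x\in S^n$.*

*Proof.* The vertex equality at $z$ shows that (1.4) also holds for $W$. Fix $r\notin W$. By complementation it suffices to check sets $U$ with $r\notin U$. If $U$ misses $W$, its constraint is a constraint of $x\downarrow W$. Otherwise

$$x(\gamma(U))\le x(\gamma(U\cap W))+(x\downarrow W)\big(\gamma((U\setminus W)\cup\{z\})\big)\le|U\cap W|-1+|U\setminus W|.\qquad\square$$

Let $2\le|W|\le n-2$, and let $C$ be an odd cycle of $K_n$. We consider two situations: either $W=V(C)$, or $W=\{u,v\}$ and $C$ is a triangle $uvw$. Say that $x$ *fits* $(W,C)$ if

- $x\ge0$, the vertex equalities hold, and $x(\delta(W))=2$;
- within $\gamma(W)$, the edges of $C$ have value at most 1 and all other edges have value 0.

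When $W=\{u,v\}$, the first condition forces $x_{uv}=1$, so the second is automatic.

If $x$ fits, then each proper subset of $W$ induces a forest in $G_x$ with values at most 1. Lemma 2.4 therefore gives

$$x\text{ fits }(W,C)\ \text{ and }\ x\downarrow W\in S^{n-|W|+1}\quad\Longrightarrow\quad x\in S^n. \tag{2.1}$$

The only other tool we need is that the vertex-edge incidence matrix of an odd cycle is non-singular.

**Theorem 2.5.** *Let $x$ fit $(W,C)$, and consider the condition*

$(*)$ *$x\downarrow W$ is an extreme point of $S^{n-|W|+1}$, and no vertex outside $C$ has two $G_x$-neighbours in $W$.*

*(a) If $(*)$ holds, then $x$ is an extreme point of $S^n$.*

*(b) The converse holds provided that $x_e>0$ on $C$ and, when $W=V(C)$, also $x_e<1$ on $C$.*

*Proof.* (a) By (2.1), $x\in S^n$. Let $d$ be a direction at $x$. Then $d\downarrow W$ is a direction at $x\downarrow W$, so it is zero. By $(*)$, shrinking neither discards nor merges any support edge outside $C$. Hence $d$ is supported on $C$. All its vertex sums vanish and $C$ is odd, so $d=0$.

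(b) Let $x$ be extreme, and let $d$ be any vector supported on $E_x$ such that $d\downarrow W$ is a direction at $x\downarrow W$. We claim that $d\downarrow W=0$ and that $d$ is supported on $C$.

The vertex sums of $d$ vanish outside $W$. As $C$ is odd, there is a vector $h$ supported on $C$ such that all vertex sums of $d+h$ vanish. We have $h\downarrow W=0$. This is clear if $W=V(C)$, and otherwise the sum at $w$ gives $h_{uw}+h_{vw}=0$. For small $\epsilon$ the vectors $x\pm\epsilon(d+h)$ fit $(W,C)$, by the strict inequalities assumed on $C$. They lie in $S^n$ by (2.1). Hence $d=-h$, which proves the claim.

Every direction at $x\downarrow W$ has the form $d\downarrow W$ with $d$ supported on $E_x$, so $x\downarrow W$ is extreme. If a vertex outside $C$ had two support edges to $W$, then putting $+1$ on one and $-1$ on the other would contradict the claim. □

We now check that this contains the four theorems of [3]. Let $x'$ be an extreme point and let $z$ be a vertex.

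*Edge splitting.* Choose a support edge $zw$, and divide the other support edges at $z$ into sets $E_1,E_2$ of value at most 1 each. Replace $z$ by vertices $u$ and $v$, which receive $E_1$ and $E_2$ respectively. Put

$$x_{uv}=1,\qquad x_{uw}=1-x'(E_1),\qquad x_{vw}=1-x'(E_2).$$

Since $x_{uw}+x_{vw}=x'_{zw}$, the vector $x$ fits $(\{u,v\},uvw)$ and shrinks to $x'$. It is extreme by (a), which is [3, Theorem 2.9].

*Odd cycle insertion.* Divide the support edges at $z$ into non-empty sets $E_0,\dots,E_{k-1}$, with $k\ge3$ odd and indices taken modulo $k$. Suppose that

$$p_i:=x'(E_{i+2})+x'(E_{i+4})+\dots+x'(E_{i+k-1})<1\quad\text{for all }i.$$

Replace $z$ by a cycle $C=v_0\dots v_{k-1}$, attach $E_i$ to $v_i$, and give $v_iv_{i+1}$ the value $p_i$. Since $p_{i-1}+p_i+x'(E_i)=2$, the result fits $(V(C),C)$ and shrinks to $x'$. It is extreme by (a), which is [3, Theorem 2.13].

*Shrinking.* By (b), an extreme point stays extreme when we shrink a 1-edge whose ends have a common neighbour, or a tight set inducing an odd cycle without 1-edges. These are [3, Theorems 2.8 and 2.12]. Moreover, the corresponding operation above restores the original point. Indeed, $(*)$ supplies the partition of the edges at $z$, and the vertex equalities determine the values on $C$.

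The same method handles one more kind of 1-edge.

**Proposition 2.6.** *Let $x$ be an extreme point of $S^n$, $n\ge4$, and let $F$ be its set of 1-edges. Let $K$ be a bipartite component of $G_x-F$, possibly a single vertex, and let $uv\in F$ with $u\in K$ and $v\notin K$. Then $x\downarrow\{u,v\}$ is extreme, and $x$ arises from it by edge splitting.*

*Proof.* Put $W=\{u,v\}$. By the above we may assume that $u$ and $v$ have no common neighbour. Write a direction at $x\downarrow W$ as $d\downarrow W$, with $d$ supported on $E_x\setminus\{uv\}$. Then $d$ vanishes on $F$, its vertex sums vanish outside $W$, and $d(\delta(u))+d(\delta(v))=0$. The vertex sums over the two colour classes of $K$ have equal totals, so $d(\delta(u))=0$. Lemma 2.4 now shows that $d$ is a direction at $x$, whence $d=0$.

To recover $x$, let $w\ne u$ be a neighbour of $v$, and split with $E_1$ equal to the set of edges that came from $u$. □

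**Corollary 2.7** ([3, Theorem 2.11 and Corollary 2.14]). *Let $x$ be an extreme point of $S^n$, $n\ge4$, that does not arise by edge splitting from an extreme point of $S^{n-1}$, and let $F$ be its set of 1-edges. Then the vertex equalities of $G_x-F$ have rank $n$ or $n-1$. If $x$ also has a tight set of size 3, then it arises from an extreme point of $S^{n-2}$ by inserting a triangle.*

*Proof.* The rank is $n$ minus the number of bipartite components of $G_x-F$. Since $G_x$ is connected, Proposition 2.6 shows that such a component must contain every vertex. This gives the rank, and also shows that no vertex meets two 1-edges.

The three edges inside a tight set of size 3 have total value 2, so they are all positive. None is a 1-edge, since $x$ would then arise by edge splitting. Hence the triangle can be shrunk and restored as above. □

The last consequence is a well-known form of Theorem 2.1.

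**Corollary 2.8.** *If an extreme point of $S^n$ is not a tour, then at least six vertices meet 1-edges.*

*Proof.* If the 1-edges are pairwise disjoint, apply Theorem 2.1. Otherwise let $uv$ and $uw$ be 1-edges. Here $n\ge4$, so $x_{vw}=0$ by (1.4), and shrinking $\{u,v\}$ just replaces the path $vuw$ by a 1-edge. The result is not a tour, and it is extreme by Proposition 2.6 with $K=\{u\}$. Now use induction on $n$. □

## § 3. Results on extending tours from ten vertices to twelve

We use two published theorems. The first was proved by computer.

**Theorem 3.1** (Benoit and Boyd [1]). *For metric costs on 10 vertices, $\mathrm{OPT}(c)\le\frac{20}{17}\mathrm{LP}(c)$.* □

**Theorem 3.2** (Shmoys and Williamson [10]). *Restricting metric costs to a subset of at least three vertices does not increase the optimal value of the SEP.* □

Put $\alpha=20/17$. Throughout this section $n=12$, the costs $c$ are metric, and $x\in S^{12}$. Call a multigraph *Eulerian* if it is connected and all its degrees are even. By shortcutting, $\mathrm{OPT}(c)$ is at most the cost of any Eulerian multigraph spanning $V$.

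**Lemma 3.3.** *Let $c'\ge0$ be any edge costs and let $|U|=10$. There is an Eulerian multigraph $H$ in $K_{12}$ which contains $U$, uses each edge at most twice, and has $c'(H)\le\alpha\,c'x$.*

*Proof.* The shortest-path metric of $c'$ has SEP value at most $c'x$. By Theorems 3.2 and 3.1, it has a tour of $U$ of length at most $\alpha\,c'x$. Replace the edges of this tour by shortest paths. While some edge occurs three or more times, remove two of its copies. □

The idea is to lower a few costs before applying the lemma, so that the saving in $c'x$ partly pays for reaching the two missing vertices.

A *move* is a triple $(v,g,f)$ with $g,f\in\delta(v)$ and $c_f\le c_g$, where $g=f$ is allowed. Its *price* is $(2-\alpha x_g)c_f$. Two moves $(v,g,f)$ and $(v',g',f')$ are *compatible* if $v\ne v'$, $g\ne g'$ and $f\ne f'$.

**Proposition 3.4.** *The prices of two compatible moves add up to at least $\mathrm{OPT}(c)-\alpha\,cx$.*

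*Proof.* Obtain $c'\ge0$ by lowering the cost of $g$ by $c_f$ and that of $g'$ by $c_{f'}$. Take $H$ from Lemma 3.3 with $U=V\setminus\{v,v'\}$.

If $H$ uses $g$, then it contains $v$, and restoring the cost of $g$ adds at most $2c_f$. If it does not, add two copies of $f$, again at cost $2c_f$. Do the same for the second move. Each of $v,v'$ now lies on $H$ or is attached to another vertex by its doubled edge. Since $f\ne f'$, they are not attached only to each other. So the result is Eulerian and spans $V$. Its cost is at most

$$\alpha(cx-x_gc_f-x_{g'}c_{f'})+2c_f+2c_{f'}.\qquad\square$$

The next proof chooses between two complementary sets of edges to double, and then deletes a doubled edge. This device comes from the ear induction of Sebő and Vygen [9]; see also Mömke and Svensson [7].

**Proposition 3.5.** *If $C$ is a cycle of length 3 or 4, then $\sum_{e\in C}(1-\alpha x_e)c_e\ge\mathrm{OPT}(c)-\alpha\,cx$.*

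*Proof.* Let $c'$ be zero on $C$ and equal to $c$ elsewhere. Take $H$ from Lemma 3.3, with $U$ omitting two vertices of $C$. Let $J$ be the set of edges of $C$ that occur in $H$ an even number of times, possibly zero.

Starting from one copy of $C$, double either the edges of $J$ or those of $C\setminus J$. Both choices give the same degree parities as the part of $H$ on the edges of $C$. Make a choice that doubles at most two edges. If any edge is doubled, delete both copies of a most expensive doubled edge. What remains is connected, spans $V(C)$ and costs at most $c(C)$.

Substitute it for the part of $H$ on the edges of $C$. This gives an Eulerian multigraph spanning $V$, of cost at most $\alpha\,c'x+c(C)$. □

## § 4. An application: The 4/3 bound for $n=11$ and $n=12$

We will scale the costs so that it suffices to prove $cx\ge21/2$. Since $x(E)=12$, the task is then to show that edges of cost below 1 lose at most $3/2$ in total. The following inequality bounds the loss $ty$ on an edge of value $t$ and cost $1-y$.

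**Lemma 4.1.** *Let $t\ge0$ and $0<y<1$ satisfy $1.7y+t(1-y)\le1$, and put*

$$\sigma=\min\{4/3,\ 1.7y+2t(1-y)\}.$$

*Then $ty\le\sigma/6\le2/9$. If $\sigma\le1$, then $ty\le\sigma/9$.*

*Proof.* The first assertion says that $2-9ty$ and $1.7y+2t-8ty$ are non-negative. Both are affine in $t$ and positive at $t=0$. At the largest permitted value $t=(1-1.7y)/(1-y)$, multiplying them by $1-y$ gives

$$15.3y^2-11y+2\qquad\text{and}\qquad11.9y^2-9.7y+2.$$

These are positive, as their discriminants are $-1.4$ and $-1.11$.

If $\sigma\le1$, then $y\le y/\sigma<1$, so the pair $(2t/\sigma,\,y/\sigma)$ also satisfies the hypothesis. Hence $2ty/\sigma^2\le2/9$, and $ty\le\sigma^2/9\le\sigma/9$. □

**Theorem 4.2.** *For metric costs on $n$ vertices, $3\le n\le12$, we have $\mathrm{OPT}(c)\le\frac43\mathrm{LP}(c)$.*

*Proof.* Replacing a vertex by two copies at distance zero does not decrease $\mathrm{OPT}$. It does not increase $\mathrm{LP}$ either: join the copies by a 1-edge, share the old edge values equally between them, and apply Lemma 2.4. So we may assume that $n=12$.

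Let $x$ be an optimal extreme point, and put $\beta=2-\alpha=14/17$. We may assume that $\mathrm{OPT}(c)>\alpha\,cx$, so $x$ is not a tour. Scale $c$ so that

$$\mathrm{OPT}(c)-\alpha\,cx=2\beta.$$

It is enough to show that $cx\ge21/2$, for then

$$\frac{\mathrm{OPT}(c)}{cx}\le\frac{20}{17}+\frac{28}{17}\cdot\frac2{21}=\frac43.$$

Let $B$ be the set of vertices that meet no 1-edge. Corollary 2.8, inequality (1.4) and Theorem 2.2 give

$$|B|\le6,\qquad x(\gamma(B))\le5,\qquad|E_x\cap\gamma(B)|\le9. \tag{4.1}$$

Put $a_e=\beta/(2-\alpha x_e)$ for $e\in\gamma(B)$, and $a_e=1$ otherwise. Then $0<a_e\le1$. Let $\tilde c_e$ be the point of the interval $[a_e,1]$ nearest to $c_e$.

**Step 1.** *We show that $cx\ge\tilde cx$.*

To each edge $e$ we assign a move $M_e$ of price at most $\beta c_e/a_e$. If $e\in\gamma(B)$, take $(v',e,e)$, where $v'$ is an end of $e$. Otherwise some end $v'$ of $e$ meets a 1-edge $g'$, and we take $(v',g',f')$, where $f'$ is the cheaper of $e$ and $g'$.

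Let $(v,g,f)$ have the least price $p$ among all moves. If $f$ is a 1-edge we take $g=f$, which does not raise the price. Put $\eta=\max\{0,\,1-p/\beta\}$. Every move has price at least $(1-\eta)\beta$. Every move compatible with $(v,g,f)$ has price at least $(1+\eta)\beta$. This follows from minimality if $\eta=0$, and from Proposition 3.4 otherwise.

If $g$ is a 1-edge, let $Z$ be the set of edges having an end on $g$. Otherwise let $Z=\delta(v)$. In both cases $\delta(v)\subseteq Z$ and $x(Z)\le3$.

Suppose that $e\notin Z$. Then $v$ is not an end of $e$, so $e\notin\{f,g\}$. No 1-edge meeting $e$ lies in $\{f,g\}$, since it would equal $g$ and put $e$ in $Z$. Thus $M_e$ is compatible with $(v,g,f)$.

It follows that $c_e\ge(1-\eta)a_e$ on $Z$, and $c_e\ge(1+\eta)a_e$ outside $Z$. So $c_e-\tilde c_e$ is at least $-\eta$ on $Z$, at least $0$ outside $Z$, and at least $\eta$ outside $Z\cup\gamma(B)$. The edges outside $Z\cup\gamma(B)$ have total value at least $12-3-5=4$. Hence $cx-\tilde cx\ge4\eta-3\eta\ge0$.

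**Step 2.** *We bound the loss on single edges and on short cycles.*

Put $y_e=1-\tilde c_e$ and $D=\{e\in E_x:y_e>0\}$. Then $D\subseteq\gamma(B)$, so $|D|\le9$ by (4.1). Step 1 gives

$$cx\ge12-\sum_{e\in D}x_ey_e. \tag{4.2}$$

For $e\in D$, the inequality $\tilde c_e\ge a_e$ rearranges to $1.7y_e+x_e(1-y_e)\le1$. So Lemma 4.1 applies to $(x_e,y_e)$. Let $\sigma_e$ be the number it defines.

For $e\in D$ we also have $c_e\le1-y_e$, and this implies

$$(1-\alpha x_e)c_e\le1-\sigma_e/1.7.$$

Indeed, the right side is positive. If the left side is positive too, then it is at most

$$(1-\alpha x_e)(1-y_e)=1-\frac{1.7y_e+2x_e(1-y_e)}{1.7}.$$

Now sum over a cycle $C\subseteq D$ of length 3 or 4. Proposition 3.5 gives $28/17\le|C|-\sigma(C)/1.7$, that is,

$$\sigma(C)\le2.3\ \text{ for a triangle},\qquad\sigma(C)\le4\ \text{ for a 4-cycle}. \tag{4.3}$$

**Step 3.** *We show that the total loss is at most $3/2$.*

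If $|D|\le6$, the sum in (4.2) is at most $6\cdot\frac29<\frac32$. Otherwise number the edges of $D$ so that $\sigma_1\ge\sigma_2\ge\cdots$.

Any seven edges on at most six vertices contain a cycle of length 3 or 4. If not, a shortest cycle would have length 5 or 6 and no chord, and the one possible remaining vertex would have at most one neighbour on it. This allows only six edges.

Apply this to the first seven edges of $D$. By (4.3), some four of them have $\sigma$-sum at most 4. In the case of a triangle we add any fourth edge, noting that $2.3+\frac43<4$. Hence $\sigma_4+\sigma_5+\sigma_6+\sigma_7\le4$, and in particular $\sigma_7\le1$.

Finally we apply Lemma 4.1. Use the bound $2/9$ for the first three edges, $\sigma_i/6$ for the next three, and $\sigma_i/9\le\sigma_7/9$ for the at most three others. This gives

$$\sum_{e\in D}x_ey_e\le\frac23+\frac{4-\sigma_7}{6}+\frac{\sigma_7}{3}=\frac43+\frac{\sigma_7}{6}\le\frac32.$$

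By (4.2), $cx\ge21/2$. □

We close with a remark on what the proof uses. The ten-vertex computation enters only through the number 20/17, and that number alone is far from enough. Attaching two more vertices to their nearest neighbours by doubled edges gives only the bound $\frac{20}{17}+\frac2{11}+\frac2{12}>\frac32$. The improvement to 4/3 comes from Propositions 3.4 and 3.5, together with the three bounds in (4.1). Those bounds are all that we need to know about the extreme points of $S^{12}$.

## References

[1] Benoit, G., Boyd, S.: Finding the exact integrality gap for small traveling salesman problems. Mathematics of Operations Research **33** (2008) 921–931.

[2] Bhattacharjee, R.: A four-thirds bound for short trail decompositions of half-integral TSP points. arXiv:2612.42422 (2026).

[3] Boyd, S., Elliott-Magwood, P.: Structure of the extreme points of the subtour elimination polytope of the STSP. RIMS Kôkyûroku Bessatsu **B23** (2010) 33–47.

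[4] Boyd, S., Pulleyblank, W.R.: Optimizing over the subtour polytope of the travelling salesman problem. Mathematical Programming **49** (1991) 163–187.

[5] Cook, W., Hougardy, S., Petrich, M.: Extending exact integrality gap computations for the metric TSP. Preprint (2026).

[6] Goemans, M.X.: Minimum bounded degree spanning trees. Proceedings of the 47th Annual IEEE Symposium on Foundations of Computer Science (2006) 273–282.

[7] Mömke, T., Svensson, O.: Removing and adding edges for the traveling salesman problem. Journal of the ACM **63** (2016), Article 2.

[8] Padberg, M., Rinaldi, G.: Facet identification for the symmetric traveling salesman polytope. Mathematical Programming **47** (1990) 219–257.

[9] Sebő, A., Vygen, J.: Shorter tours by nicer ears: 7/5-approximation for the graph-TSP, 3/2 for the path version, and 4/3 for two-edge-connected subgraphs. Combinatorica **34** (2014) 597–629.

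[10] Shmoys, D.B., Williamson, D.P.: Analyzing the Held-Karp TSP bound: A monotonicity property with application. Information Processing Letters **35** (1990) 281–285.

[11] Villa, T., Vercesi, E., Barta, J., Mastrolilli, M.: The integrality gap of the traveling salesman problem is 4/3 if the LP solution has at most $n+8$ non-zero components. Preprint, Optimization Online (2026).
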